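# Polynomial-Time Learning of Looping Suffix Trees from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give efficient algorithms for predicting a partially observable environment, deterministic or stochastic, whose hidden state is captured by a looping prediction suffix tree (PST). The existing guarantee for such trees assumes a "sufficient history" that random actions are exponentially unlikely to produce. We show that no such history is needed. A parameter-free polynomial-time learner, watching one random walk in any finite, strongly connected, deterministic POMDP, makes an expected $\tilde O(md|A|^{\ell+2})$ mistakes in its entire lifetime. Here $m$ and $d$ are the size and depth of the tree, $A$ is the action set, and $\ell$ is the greatest depth to which a loop returns. The same learner has logarithmic regret in stochastic environments whose loops satisfy a linear inequality. These bounds involve no resets, mixing times or distinguishability, and they can be polynomial when the state count and predictive rank are exponential. A second algorithm removes the condition on loops when a resolving history is available. Finally, we show that removing the dependence on $\ell$ would solve the junta learning problem.

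## 1. Introduction

An agent that cannot see the state of its environment must infer it from history, and the relevant part of history may lie arbitrarily far back. Holmes and Isbell (2006) addressed this by adding loops to suffix trees, so that irrelevant stretches of any length are skipped. They proved that every finite deterministic POMDP has a finite looping PST, and that their algorithm LLT finds one from a history rich enough to settle every question it asks. They gave no bound on the experience required, and they left stochastic environments to future work.

The obstacle is computational. A Bayesian mixture over all looping trees would learn from little data, but it has exponentially many components. For ordinary suffix trees the mixture factors over subtrees (Willems et al., 1995). Loops destroy the factorization, because the merit of one loop depends on every other loop that a history meets afterward.

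In this work we show that the loops can nevertheless be learned separately and simultaneously. Each suffix runs a small mixture whose experts are the current forecasts of other suffixes. Errors then circulate around the loops, and we bound their amplification by a quantity that we call the *gain* of the tree. We prove that the gain is always finite in the deterministic setting, and we give a learner whose regret is linear in the gain. We then treat trees of infinite gain by a different method, establish a computational limit, and compare the results with earlier approaches. To our knowledge, these are the first polynomial-time learners for looping PSTs with polynomial error bounds.

## 2. Problem Setup

### 2.1. Definition

Let $A$ and $O$ be finite sets of actions and observations. A *step* is an element $x=ao$ of $\Sigma=A\times O$, and a *history* is a string of steps, with the oldest on the left. A *forecast* is a table $g:\Sigma\to[0,1]$ with $\sum_o g(ao)=1$ for each $a$.

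An *environment* assigns a forecast $f(z)$ to each possible history $z$. The empty history $\emptyset$ is possible, and $zx$ is possible iff $z$ is possible and $f(z)(x)>0$. Every POMDP with a given initial state or distribution defines an environment. Except in Section 4.1, actions are independent and uniform.

We use the following notation.

- $z_t=x_1\ldots x_t$ is the history at time $t$.
- $P(u\mid z)$ is the probability that the $|u|$ steps after $z$ spell $u$, including the probability of the actions.
- A string $u$ *occurs* if $zu$ is possible for some $z$.
- $D(f\|g)=|A|^{-1}\sum_x f(x)\ln(f(x)/g(x))$, which is nonnegative.

The learner issues a forecast $\hat f_t$ after seeing $z_t$. Its *regret* over $L$ steps is its expected excess log loss,

$$\mathbb E\sum_{t<L}D(f(z_t)\|\hat f_t).$$

It makes a *mistake* when the observation it rates most likely, for the action taken, is not the one received. Running times count arithmetic operations.

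### 2.2. Looping Prediction Suffix Trees

**Definition.** A *looping PST* is a finite tree of strings with root $\emptyset$, in which each node is internal, a leaf, or a loop. The root is internal. The children of an internal node $u$ are all the occurring strings $xu$, and other nodes have no children. Each loop $h$ has a *target* $q$ that is a proper suffix of $h$, written $h\to q$. The tree *represents* $f$ if:

1. for each leaf $u$, the forecast $f(zu)$ is the same for all possible $zu$;
2. for each loop $h\to q$, if $zh$ is possible then $zq$ is possible and $f(zh)=f(zq)$.

A history is *sorted* by reading it from right to left, descending one level per step and jumping to the target whenever a loop is reached. By the two conditions, a history that reaches a leaf has that leaf's forecast.

We write $m$ for the number of nodes, $d$ for one plus the greatest length of an internal node, and $\ell$ for the greatest length of a target (zero if there is none).

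Our running example is the **memory** environment, which stores $k$ bits. Its $3k+1$ actions are $\mathit{write}(j,b)$, $\mathit{select}(j)$ and $\mathit{look}$. A look immediately after $\mathit{select}(j)$ returns bit $j$, and all other observations are 0. The internal nodes are the root and the steps $q_j=(\mathit{select}(j),0)$. Below $q_j$, the two writes to bit $j$ are leaves and every other step loops to $q_j$. Thus $m=O(k^2)$ and $d=2$.

This environment has at least $2^k$ states. Its linear predictive rank is also at least $2^k$, since reading all the bits has a different certain outcome for each setting of them.

## 3. The Gain of a Looping Tree

The learner receives direct feedback about a node $q$ only when the literal string $q$ appears. It also relies on $q$ whenever sorting arrives there through loops. The gain bounds how far reliance can exceed feedback.

**Definition.** A *system of multipliers* assigns a finite number $w_q\ge1$ to each internal node. For any node $u$, let $w_u^-$ be the multiplier of its parent, with $w_\emptyset^-=1$. We require, for every internal $q$ and possible $z$,

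$$w_q^-P(q\mid z)+\sum_{h\to q}w_h^-P(h\mid z)\;\le\;w_qP(q\mid z).\tag{1}$$

The *gain* $W$ is the infimum of $\max_q w_q$ over all such systems, or $\infty$ if none exists.

A tree without loops has gain 1. In **memory**, take $w_\emptyset=1$. At $q_j$, condition (1) reads $1+w(1-2/|A|)\le w$, so $W\le|A|/2$. The same holds if looks are noisy.

The gain has a probabilistic meaning when the skipped steps carry no evidence about the earlier past.

**Definition.** A loop $h\to q$ is *uninformative* if there is a constant $c_h>0$ with $P(h\mid z)=c_hP(q\mid z)$ for all possible $z$.

Say that a string *leads to* an internal node $u$ if sorting consumes the whole string and ends at $u$. Let $N_u(z)$ be the expected number of $t\ge0$ such that the $t$ steps following $z$ lead to $u$.

**Lemma 1.** *Suppose a tree represents $f$ and all its loops are uninformative. Then:*

*(a) If $p$ leads to $u$, then $zp$ is possible iff $zu$ is possible, and in that case $f(zp)=f(zu)$.*

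*(b) The ratio $w_u=N_u(z)/P(u\mid z)$ is the same for all $z$ with $zu$ possible, and $w_u=w_u^-$ unless $u$ is a target. If these ratios are finite, they form a system of multipliers.*

*Proof.* Let $c(p)$ be the product of the constants $c_h$ over the loops followed in sorting $p$. We prove (a) together with the identity

$$P(p\mid z)=c(p)P(u\mid z)$$

by induction on $|p|$. Both hold for the empty string. If they hold for $p$ and $u$, then

$$P(xp\mid z)=P(x\mid z)P(p\mid zx)=c(p)P(xu\mid z),$$

with both sides zero when $zx$ is impossible. Also $f(zxp)=f(zxu)$ whenever these are defined. If $xu$ is internal, this is the claim for $xp$. If $xu$ is a loop, the claim follows from condition 2 and the definition of $c_{xu}$.

Summing the identity over all $p$ leading to $u$ gives $w_u=\sum_p c(p)$, which does not depend on $z$. A nonempty string leads to $q$ iff it has the form $xp$, where $p$ leads to some $u$ and $xu$ is either $q$ or a loop with target $q$. The empty string leads to the root. Hence

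$$w_q=w_q^-+\sum_{h\to q}w_h^-c_h.$$

Multiplying by $P(q\mid z)$ gives (1) with equality. □

We now apply this to the setting of Holmes and Isbell (2006): a finite, strongly connected, minimized POMDP with deterministic transitions and observations. Let $trans(u)$ be the set of steps that can follow $u$ from some state, empty if $u$ cannot occur.

The *canonical tree* is the one LLT is designed to build. A node $u$ is a leaf if $trans(u)$ has one observation per action. Otherwise it loops to a proper suffix $q$ satisfying $trans(pu)=trans(pq)$ for all $p$, if there is one. Otherwise it is internal.

We use two facts from their Section 3. The canonical tree is finite. Every state has a *resolving history*, meaning an occurring history after which the environment must be in that state.

**Theorem 1.** *For every initial state, the canonical tree represents the environment and has gain at most $|A|^{\ell+1}$.*

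*Proof.* Condition 1 is immediate. Let $p_0$ resolve to the initial state. Then $trans(p_0z)$ is the set of steps possible after $z$, and it is empty iff $z$ is impossible. For a loop $h\to q$, the equality $trans(p_0zh)=trans(p_0zq)$ therefore says that $zh$ and $zq$ are possible together and have equal forecasts. This gives condition 2. Since $P(u\mid z)$ is always $0$ or $|A|^{-|u|}$, the loop is also uninformative.

Fix an internal node $u$. Because $u$ is not a leaf and the environment is strongly connected, there are possible histories $zu$ and $z'u$ after which some action $a$ gives different observations $o$ and $o'$.

Run the environment from $z$, and suppose the steps $p$ seen so far lead to $u$. With probability $1/|A|$ the next action is $a$. By Lemma 1(a) the observation is then $o$, whereas after $z'p$ it would be $o'$. So $z'p\,ao$ is impossible. But every string leading to $u$ is possible after $z'$, again by Lemma 1(a). Hence neither $p\,ao$ nor any extension of it leads to $u$.

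Each visit to $u$ is thus the last with probability at least $1/|A|$. This gives $N_u(z)\le|A|$ and $w_u\le|A|^{|u|+1}$. Nodes other than targets inherit their parent's multiplier, so every multiplier is at most $|A|^{\ell+1}$. □

## 4. Algorithmic Results

Our learner never commits to a tree. At time $t$ it holds, for each string $u$, a forecast $g_t(u)$ that estimates $f(z_tu)$. It predicts with $g_t(\emptyset)$.

**Definition.** Time $t$ is a *trial* of $u$ if $x_{t+1}\ldots x_{t+|u|}=u$. The *outcome* of the trial is $x_{t+|u|+1}$, and its *phase* is $t \bmod (|u|+1)$.

At time $t$, all earlier trials in the phase of $t$ have known outcomes. The forecast $g_t(u)$ mixes $|u|+2$ experts, one for each role that $u$ might play in the unknown tree.

- The *internal expert* forecasts $g_{t-1}(x_tu)$, or uniformly if $t=0$.
- For each proper suffix $q$ of $u$, a *loop expert* forecasts $g_t(q)$.
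- The *leaf expert* is, for each action, the Bayes predictor of an i.i.d. observation given the earlier outcomes in this phase. Its prior puts half its mass uniformly on the simplex and half uniformly on the vertices.

**Algorithm 1** Looping tree weighting.

```
LTW
every forecast not explicitly computed is uniform
for t = 0, 1, 2, ... do
  for each substring u of z_t, shortest first, do
    if u has an earlier trial in the phase of t then
      weight each expert by the product of the probabilities it gave
        to the outcomes of those trials, omitting the first trial
      g_t(u) ← weighted average of the experts' forecasts
    end if
  end for
  predict with g_t(∅) and observe x_{t+1}
end for
```

There are $O(t^2)$ substrings, each with $O(t)$ experts and trials, so step $t$ takes time polynomial in $t$ and $|\Sigma|$. The algorithm is not told $m$, $d$, $\ell$ or $W$. Every $g_t(u)$ is strictly positive and is determined by $z_t$.

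Fix a horizon $L\ge1$ and a tree representing $f$. Put

$$\lambda=|A|\big(\ln2+|O|\ln(L+1)\big),$$

or $\lambda=|A|\ln(2|O|)$ if all leaf forecasts are deterministic. Put

$$b=(d+1)\big(\lambda+\ln(|O|(d+2))\big).$$

Let $D_t(u)=D(f(z_tu)\|g_t(u))$, taken as zero when $z_tu$ is impossible. For each node $u$ and each loop $h\to q$, define

$$R_u=\mathbb E\sum_{t<L-|u|}P(u\mid z_t)D_t(u),\qquad S_h=\mathbb E\sum_{t<L-|q|}P(h\mid z_t)D_t(q).$$

These quantities are finite, and $R_\emptyset$ is the regret.

**Lemma 2.** *A leaf $u$ has $R_u\le b$. A loop $h$ has $R_h\le b+S_h$. An internal node $u$ has $R_u\le b+\sum_v R_v$, where $v$ ranges over its children.*

*Proof.* Consider the trials of $u$ in one phase at times $t<L-|u|$. The first costs $\ln|O|$ in log loss. On the others, the product of the learner's probabilities equals the average, over experts, of the product of the expert's probabilities. So the learner's loss exceeds that of any expert by at most $\ln(|O|(|u|+2))$. There are at most $d+1$ phases.

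If a forecast $e_t$ is determined by $z_t$, its expected loss on a trial at $t$, minus the loss of the true forecast, contributes $P(u\mid z_t)D(f(z_tu)\|e_t)$ given $z_t$. Therefore, for each expert $e$,

$$R_u\le(d+1)\ln(|O|(d+2))+\mathbb E\sum_{t<L-|u|}P(u\mid z_t)\,D(f(z_tu)\|e_t).\tag{2}$$

For a leaf, use the leaf expert. The true forecast is one fixed table. On a sequence of at most $L$ observations, the uniform prior assigns at least $(L+1)^{-|O|}$ times the probability assigned by any i.i.d. law. The vertex prior assigns $1/|O|$ to a nonempty constant sequence. Thus the sum in (2) is at most $\lambda$ per phase.

For a loop $h\to q$, use the expert $g_t(q)$. Whenever $P(h\mid z_t)>0$, condition 2 gives $D(f(z_th)\|g_t(q))=D_t(q)$. The terms are nonnegative and $|q|<|h|$, so the sum in (2) is at most $S_h$.

For an internal node, use the internal expert. The term $t=0$ is at most $\ln|O|\le\lambda$. For $t\ge1$, averaging over $x_t$ gives

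$$\mathbb E\big[P(u\mid z_t)\,D(f(z_tu)\|g_{t-1}(x_tu))\big]=\sum_x\mathbb E\big[P(xu\mid z_{t-1})\,D_{t-1}(xu)\big].$$

The index $t-1$ ranges below $L-|xu|$, and strings that do not occur contribute nothing. These terms therefore sum to $\sum_vR_v$. □

The inequalities of Lemma 2 are circular, since a loop's error is bounded in terms of its ancestor's. The multipliers break the circle.

**Theorem 2.** *If a looping PST with $m$ nodes and gain $W$ represents the environment, then the regret of LTW over $L$ steps is at most*

$$mWb=O\big(mWd\,(|A||O|\ln(L+1)+\ln d)\big).$$

*Proof.* Take any system of multipliers. Apply (1) at $z_t$, multiply by $D_t(q)\ge0$, sum over $t<L-|q|$ and take expectations. With Lemma 2, this gives for each internal $q$

$$w_q^-R_q+\sum_{h\to q}w_h^-S_h\;\le\;w_qR_q\;\le\;w_qb+\sum_{v\text{ child of }q}w_v^-R_v.$$

Add these inequalities over all internal $q$. For every internal node other than the root, the term $w_q^-R_q$ appears once on each side and cancels. What remains is

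$$R_\emptyset\le b\sum_{q\text{ internal}}w_q+\sum_{u\text{ leaf}}w_u^-R_u+\sum_{h\text{ loop}}w_h^-(R_h-S_h).$$

By Lemma 2, the right side is at most $mb\max_qw_q$. □

**Corollary 1.** *In any finite, strongly connected, deterministic POMDP, from any initial state, the expected number of mistakes that LTW makes along an infinite random walk is*

$$O\big(md\,|A|^{\ell+2}\ln(2d|O|)\big),$$

*where $m$, $d$ and $\ell$ refer to the canonical tree.*

*Proof.* The true forecasts have zero loss, and each mistake costs at least $\ln2$. The leaves are deterministic, so $b$ does not depend on $L$. Apply Theorems 1 and 2 and let $L\to\infty$. □

For a fixed action set, the bound is polynomial in $m$ whenever $\ell=O(\log m)$, however deep the tree and however long its loops. Theorem 2 also reaches beyond canonical trees. In **memory**, the same argument bounds the expected number of mistakes by $O(k^4)$.

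### 4.1. Trees of Infinite Gain

When skipped steps carry evidence about the past, (1) may have no solution. Such trees can still be learned with the help of one resolving history. The method also tolerates adversarial control.

**Definition.** An occurring string $r$ is *resolving* if, for every $u$, both the possibility of $zru$ and the forecast $f(zru)$ are the same for all $z$ with $zr$ possible.

A reset action is a special case. In this subsection, every nonzero entry of every $f(z)$ is at least $\alpha$. The actions may be chosen by any adaptive agent that gives each action probability at least $\nu$ at every step. The learner knows $r,d,\alpha$, an accuracy $\varepsilon\le\alpha$ and a confidence parameter $\delta$.

Draw $\xi$ uniformly from $(0,\varepsilon)$ and cut the real line into *cells* at the *boundaries* $\xi+j\varepsilon$, $j\in\mathbb Z$. The cell containing zero contains no other value taken by $f$.

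For $|u|\le d$ and $x\in\Sigma$, the learner keeps a register $v_t(u,x)$. The register is *correct* if it holds the cell of $f(z_tu)(x)$, or $\bot$ when $z_tu$ is impossible. Registers are filled from *slots*, each of which has a set of candidate rules.

- There is a *start slot* $(u,x)$ for each $|u|\le d$. Its candidates are the constant cells meeting $[0,1]$.
- There is a *step slot* $(u,x)$ for each $|u|=d$. Its candidates are those constants, together with the rules "copy $v_t(u',x)$", where $u'$ is obtained by deleting a nonempty contiguous block from $u$.

There are at most $G=2(d+1)|\Sigma|^{d+1}$ slots, each with at most $J=d^2+1/\varepsilon+2$ candidates. Put

$$M=GJ^2,\qquad\eta=\frac{\varepsilon\delta}{6G},\qquad K=\left\lceil\frac{\ln(3M/\delta)}{2\eta^2}\right\rceil,\qquad\beta=\nu^{d+1}\alpha^d.$$

**Algorithm 2** Loop elimination, at time $t$. The learner begins inactive.

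```
LE
if active then
  v_t(u,x) ← v_{t-1}(x_t u, x) for all |u| < d
  fill the registers with |u| = d from their step slots
else if z_t ends with r and any last conflict was at least d+1 steps ago then
  become active; fill all registers from their start slots, shortest u first
end if
if still active then predict the midpoints of the cells v_t(∅, ·)

fill(u,x)
if u = u''y for a step y, and v_t(u'',y) is ⊥ or the cell of zero, then
  store ⊥ and return
delete every candidate that now yields ⊥
if the remaining candidates agree then store their value and return
declare a conflict: stop filling and become inactive
choose candidates κ, κ' and a boundary θ with κ's cell below θ and κ''s above
if the next |u| steps spell u and the action after them is that of x then
  append 1[that step equals x] − θ to the list for (slot, κ, κ')
  if the list has K entries then
    delete κ if their sum is positive, and κ' otherwise
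```

**Theorem 3.** *Suppose a looping PST of depth at most $d$ represents the environment. With probability at least $1-\delta$, over an infinite trajectory, every forecast issued by LE is within $\varepsilon$ of the truth in every entry, and LE has at most $\lceil2(MK+1)/\beta\rceil$ conflicts. This number and the time per step are polynomial in $(|\Sigma|/\alpha\nu)^d$, $d$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* We first designate a *true rule* for each slot that can be consulted while $z_tu$ is possible. For a start slot, it is the cell of $f(zru)(x)$, which is well defined because $r$ is resolving. For a step slot, $u$ occurs and has length $d$, so it has a suffix that is a leaf or a loop. In the leaf case, the true rule is the cell of that leaf's entry. In the loop case, $u=ph$ with $h\to q$, and the true rule copies from $pq$. By condition 2, when $z_tu$ is possible and the shorter registers are correct, this rule gives the correct cell and does not give $\bot$.

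Suppose no list has yet deleted a true rule. Then every stored register is correct, by induction on time and on $|u|$. Indeed, the shift is an identity, the test for impossibility is exact, and unanimous candidates agree with the true rule. The same induction shows that each probability underlying a register or a conflict belongs to a fixed set of at most $G$ numbers, one for each slot whose true rule is a constant.

A fixed number lies within $\eta$ of a boundary with probability at most $2\eta/\varepsilon$. So, except with probability $\delta/3$, all these numbers are at distance at least $\eta$ from every boundary. Fix such a $\xi$, and consider the process up to the first deletion of a true rule.

The windows in which list entries are collected do not overlap. Given everything before its final observation, an entry has mean $f(z_tu)(x)-\theta$ and lies in an interval of length one. The mean is at most $-\eta$ if $\kappa$ is the true rule, and at least $\eta$ if $\kappa'$ is. By the Azuma–Hoeffding inequality, a given list is the first to delete a true rule with probability at most $e^{-2K\eta^2}$. There are at most $M$ lists, so this happens to some list with probability at most $\delta/3$.

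A full list receives no more entries, because one of its candidates is gone. Hence there are at most $MK$ entries in all. At a conflict $z_tu$ is possible, so the conflict yields an entry with conditional probability at least $\beta$. By a Chernoff bound, the probability that $\lceil2(MK+1)/\beta\rceil$ conflicts occur and yield at most $MK$ entries is at most $e^{-MK/4}\le\delta/3$.

Outside these three events, the bound on conflicts holds and all registers are correct, which gives the accuracy claim. □

If $r$ keeps recurring, LE is therefore accurate at every step from some point onward. In a noisy environment, $r$ need not be known.

**Corollary 2.** *Suppose also that every entry of every $f(z)$ is at least $\alpha$, and that some unknown history of length at most $d$ is resolving. Then there is a predictor whose expected total squared error over $L$ steps, on the actions taken, is at most $2|O|\varepsilon L+C$. Both $C$ and the time per step are polynomial in $(|\Sigma|/\alpha\nu)^d$, $d$ and $1/\varepsilon$.*

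*Proof.* Run a copy of LE with $\delta=\varepsilon$ for each string of length at most $d$. Clip its outputs to $[0,1]$. Let it forecast uniformly while inactive, and permanently if a slot runs out of candidates.

Combine the copies by exponential weights. Squared loss on $[0,1]^{O}$ is $1/(2|O|)$-exp-concave, so the combination exceeds the loss of any copy by at most $2|O|$ times the logarithm of their number (Cesa-Bianchi & Lugosi, 2006, Ch. 3). In expectation, squared loss in excess of the true forecast's equals squared error.

Consider the copy with a resolving $r$. Each of its inactive periods has expected length $O(d/\beta)$. On the event of Theorem 3, it has polynomially many such periods, and its active steps cost at most $|O|\varepsilon^2$ each. The complementary event contributes at most $\delta|O|L$. □

### 4.2. Computational Limits

The gain does not arise for statistical reasons, since an exponential-time mixture over trees makes a number of mistakes polynomial in $m$ and $|\Sigma|$. We now show that an efficient learner is unlikely to match this.

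A *$k$-junta* is a function $F:\{0,1\}^n\to\{0,1\}$ that depends on at most $k$ coordinates. Learning juntas from uniform examples in time $\mathrm{poly}(n,2^k)$ is a long-standing open problem. The known general algorithms take time $n^{\Omega(k)}$ (Mossel et al., 2003; Valiant, 2015), and its hardness has been proposed as a basis for cryptography (Blum et al., 1993).

**Theorem 4.** *Suppose some polynomial-time predictor makes at most $\mathrm{poly}(m)$ expected mistakes in every environment of Corollary 1 with $|A|=|O|=3$. Then $k$-juntas can be predicted with error $\varepsilon$ from uniform examples in expected time $\mathrm{poly}(n,2^k,1/\varepsilon)$.*

*Proof.* **The environment.** Let $A=\{0,1,?\}$, $O=\{\text{blank},0,1\}$ and $s=\lceil\log_3n\rceil+3$. A step is a *query* if it ends a string of $s$ question marks. The history is treated as though preceded by queries. Other steps have blank observations.

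A query is answered by scanning the actions before its $s$ question marks, from right to left. If the first action read is not 1, the answer is 0. Otherwise the scan continues as follows.

- Meeting a query aborts the scan, with answer 0.
- A run of fewer than $s$ question marks is skipped, together with the next action read.
- The remaining bits are parsed into words of the form $0^j1$. Set $y_i=1$ if the $i$th word has $j=0$, and $y_i=0$ otherwise. After $n$ words, the answer is $F(y)$.

The answers are computed by a finite automaton, so the environment is finite and deterministic. Its minimized form is strongly connected, since $s$ question marks restore the initial state.

**The tree.** An initial part of size $O(s)$ checks for $s-1$ question marks preceded by a 1. Next comes one entry node for each $i$ and each assignment to the relevant coordinates before $i$. If $i$ is irrelevant, action 0 loops to the entry node and action 1 advances. If $i$ is relevant, action 1 advances with $y_i=1$. Action 0 then leads to a waiting node, which loops on 0 and advances on 1 with $y_i=0$.

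Each entry or waiting node has $O(s)$ further nodes that skip short runs of question marks and loop back to it. Queries and completed scans are leaves. The total size is $O(2^kns)$.

Every loop and every target begins with a 0 or a 1 and has only blank observations, so it is possible from every state. From each state, a loop and its target give the same answers. The loops thus satisfy the criterion of the canonical tree. By induction on length, every internal node of the canonical tree is internal here, since it can be neither a leaf nor a loop. Hence $m=O(2^kns)$.

**The simulation.** Cut the random walk after each maximal run of at least $s$ question marks. Apart from an initial run, the pieces are i.i.d. Each has the form $p\,?^j$ with $j\ge s$, and has probability proportional to $3^{-|p|-j}$. Consequently $p$ can be generated from right to left as one uniform bit, followed by uniform actions, stopping just before the first $s$ consecutive question marks.

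The unskipped bits of this process are uniform and independent of the skipping and stopping. Given a uniform example $y$, supply these bits as follows. Use the word $1$ when $y_i=1$. When $y_i=0$, use a 0 followed by fair bits up to the first 1. After $n$ words, use fresh bits.

This produces a piece with exactly the right law. Its first query has answer $F(y)$ if the scan completes, and all other answers are 0. For every $y$, the $n$ words have expected total length at most $3n$. The chance of stopping before the next unskipped bit is at most $\frac32 3^{-s}$. So the scan completes with probability at least

$$\tfrac12\big(1-\tfrac92n3^{-s}\big)\ge\tfrac13.$$

Piece lengths have mean $O(n)$ and geometric tails.

Let $B=\mathrm{poly}(n,2^k)$ bound the expected mistakes, and let $N=\lceil3B/\varepsilon\rceil$. To predict $F$ at a fresh uniform $y$, choose $i$ uniformly from $\{1,\ldots,N\}$ and feed the predictor $i-1$ labeled pieces. Then feed it a piece built from $y$, redrawn until its scan completes, and return the prediction at that piece's first query. Redrawing inflates probabilities by a factor of at most 3, so the error is at most $3B/N\le\varepsilon$. □

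The requirement in condition 2 that $zq$ be possible is also substantive. Take one action, and let each observation be a bit stamped with its position in a cycle of length $n+1$. The first $n$ bits are uniform, and the last is a noisy parity of a secret subset of them, as in Kearns et al. (1994).

If loops could ignore the consistency of stamps, a tree of depth three would compute every forecast. An "even" node passes to an "odd" child on a relevant 1. That child loops back on the next relevant 1, both nodes loop to themselves on other data bits, and the last stamp of the previous cycle ends the scan. A step bearing that stamp is resolving. Extending Theorem 3 to such trees would therefore learn parity with noise in polynomial time.

## 5. Analysis of Related Approaches

### 5.1. LLT, VLMMs, and Context Tree Weighting

The representation and its deterministic theory are due to Holmes and Isbell (2006). As Amir and Chang (2008) observe, that work treats the limit in which the data determine a single model. Talvitie and Singh (2011) used looping PSTs as prediction profile models. Daswani et al. (2012) searched over looping trees heuristically for reinforcement learning, including in stochastic domains. None of these gives a polynomial bound for learning the trees.

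Variable length Markov models (VLMMs; Ron et al., 1996) and context tree weighting (Willems et al., 1995) have strong guarantees for trees without loops. There $W=1$, and Theorem 2 recovers the latter's order of regret up to a factor of about $d$. Sharan et al. (2018) show that a window logarithmic in the number of states suffices for small average error. These methods tabulate literal contexts. In **memory**, the relevant write typically lies $\Theta(k)$ steps back, so exponentially many contexts are needed.

LTW takes from context tree weighting the idea of a mixture at each node. Its phases are the standard treatment of delayed feedback (Weinberger & Ordentlich, 2002), and its leaf prior is a variant of the zero-redundancy estimator used in data compression. The loop experts and the multiplier argument are what is new.

### 5.2. Automata, PSRs, and Networks of Predictions

State merging (Clark & Thollard, 2004) is polynomial in the number of states and in a distinguishability parameter. Spectral learning (Hsu et al., 2012) depends on rank and singular values. Liu and Moitra (2024) remove the conditioning assumptions for low-rank models by using conditional queries. Looping PSTs are nonlinear predictive state representations (PSRs; Littman et al., 2002), and **memory** shows that their state count and linear rank can both be exponential while our bound is polynomial.

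Freund et al. (1993) learn automata with random labels from random walks, and Cheng (2026) learns automata with random transitions from random words. Our results do not assume that the target is random.

The registers of LE descend from the update graphs of Rivest and Schapire (1994). Its abstention and pairwise elimination follow Li et al. (2008) and Diuk et al. (2009), and randomly shifted rounding appears in Saks and Zhou (1999). Building predictions from other learned predictions is the idea of temporal-difference networks (Sutton & Tanner, 2005). The gain plays a role similar to the distribution mismatch term in policy search by dynamic programming (Bagnell et al., 2003), with literal suffixes serving as the restart distribution.

## 6. Discussion and Future Work

We have shown that environments represented by looping PSTs can be predicted efficiently from one stream of experience. In deterministic POMDPs, an explicit lifetime mistake bound replaces the assumption of a sufficient history. In stochastic environments, either finite gain or a short recurring resolving history is enough. A bound polynomial in the tree size alone would solve the junta problem.

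The results have three limitations. The algorithms return forecasts and do not return a minimal tree. The stochastic theorems assume that some finite looping PST represents the environment exactly, which is not true of every stochastic POMDP. Finally, we do not know whether a shallow tree of infinite gain can be learned efficiently from one trajectory when no short history resolves its state. That case needs a way to keep errors from growing around informative loops without ever knowing the whole state.

## References

Amir, E., & Chang, A. (2008). Learning partially observable deterministic action models. *Journal of Artificial Intelligence Research*, *33*.

Bagnell, J. A., Kakade, S., Ng, A. Y., & Schneider, J. (2003). Policy search by dynamic programming. *Advances in Neural Information Processing Systems*.

Blum, A., Furst, M., Kearns, M., & Lipton, R. J. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.

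Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

Cheng, Y. (2026). Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.

Clark, A., & Thollard, F. (2004). PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, *5*.

Daswani, M., Sunehag, P., & Hutter, M. (2012). Feature reinforcement learning using looping suffix trees. *European Workshop on Reinforcement Learning*.

Diuk, C., Li, L., & Leffler, B. R. (2009). The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. *International Conference on Machine Learning*.

Freund, Y., Kearns, M., Ron, D., Rubinfeld, R., Schapire, R. E., & Sellie, L. (1993). Efficient learning of typical finite automata from random walks. *ACM Symposium on Theory of Computing*.

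Holmes, M. P., & Isbell, Jr., C. L. (2006). Looping suffix tree-based inference of partially observable hidden state. *International Conference on Machine Learning*.

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, *78*.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., & Sellie, L. (1994). On the learnability of discrete distributions. *ACM Symposium on Theory of Computing*.

Li, L., Littman, M. L., & Walsh, T. J. (2008). Knows what it knows: A framework for self-aware learning. *International Conference on Machine Learning*.

Littman, M. L., Sutton, R. S., & Singh, S. (2002). Predictive representations of state. *Advances in Neural Information Processing Systems*.

Liu, A., & Moitra, A. (2024). Model stealing for any low-rank language model. arXiv:2411.07536.

Mossel, E., O'Donnell, R., & Servedio, R. A. (2003). Learning juntas. *ACM Symposium on Theory of Computing*.

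Rivest, R. L., & Schapire, R. E. (1994). Diversity-based inference of finite automata. *Journal of the ACM*, *41*.

Ron, D., Singer, Y., & Tishby, N. (1996). The power of amnesia: Learning probabilistic automata with variable memory length. *Machine Learning*, *25*.

Saks, M., & Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, *58*.

Sharan, V., Kakade, S., Liang, P., & Valiant, G. (2018). Prediction with a short memory. *ACM Symposium on Theory of Computing*.

Sutton, R. S., & Tanner, B. (2005). Temporal-difference networks. *Advances in Neural Information Processing Systems*.

Talvitie, E., & Singh, S. (2011). Learning to make predictions in partially observable environments without a generative model. *Journal of Artificial Intelligence Research*, *42*.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, *62*.

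Weinberger, M. J., & Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, *48*.

Willems, F. M. J., Shtarkov, Y. M., & Tjalkens, T. J. (1995). The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, *41*.
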